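\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\CC}{\mathcal C^\cap_\infty}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\cd}{\mathsf{CDim}}
\newcommand{\nbd}{\mathsf{NBDim}}
\newcommand{\pack}{\mathsf{Pack}}
\newcommand{\gen}{\mathsf{gen}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\env}{\mathsf{env}}
\newcommand{\size}[1]{\lVert #1\rVert}

\title{Private Uniform Language Generation with Vanishing Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

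\begin{document}
\maketitle

\begin{abstract}
We determine which language classes can be uniformly generated under differential privacy when the generator may fail with an arbitrarily small prescribed probability, as in PAC learning. Wang and Ye recently settled the case in which it may never fail. We define fractional versions of the closure dimension and of their nested branching dimension, and prove that private generation with vanishing error is possible exactly when both are finite at every positive scale. Equivalently, the only obstruction added by privacy is the absence of a mistake bound in an online game. The theorem holds for arbitrary classes, including uncountable ones. We also characterize generation under pure differential privacy, and private generation with some constant probability of success. The main tool is a combinatorial theorem: if a set system can be learned online from positive examples using bounded unions of its own members, then it has bounded covers that change only boundedly often along every chain.
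\end{abstract}

\section{Introduction}

In the model of Kleinberg and Mullainathan~\cite{KM24}, a generator sees strings from an unknown language $L$ in a known class $\C$ and must produce unseen strings of $L$. Generation is \emph{uniform} if one sample size works for the whole class. Raman, Li, and Tewari~\cite{RLT25} showed that this is possible exactly when the closure dimension of $\C$ is finite. Wang and Ye~\cite{WY26} asked what changes when the generator must be differentially private~\cite{DMNS06}. For generators that succeed with probability one, they proved that privacy adds exactly one requirement, the finiteness of their nested branching dimension.

A private algorithm is randomized, and it is normally allowed a small probability of failure. This is the convention in private learning~\cite{KLNRS11}, and in the work on private uniform generation for finite classes~\cite{MVYZ26}. For generation, the convention changes the answer. Consider the languages $(\mathbb N\setminus\{i\})\times\mathbb N$ for $i\in\mathbb N$. Their nested branching dimension is infinite~\cite{WY26}, so no private generator succeeds almost surely. Yet a column $\{i\}\times\mathbb N$ with $i$ uniform in $\{1,\dots,m\}$ lies in the target with probability at least $1-1/m$, and choosing it needs no data. A lower bound for almost sure generation therefore does not show that a class is hard in the usual sense. The following question remained.

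\begin{center}
\emph{For which classes can a private generator make its failure probability arbitrarily small?}
\end{center}

There was reason to doubt that a dimension could answer it. Once failures are allowed, the generator has to output a distribution that is approximately right for many languages at once. These languages may have no common element, so arguments that repeatedly intersect them break down. For partial concept classes, where there is a similar gap between legal inputs and legal outputs, the expected characterization of private learning is false~\cite{DAm26,MSY26}. We show that generation does have a characterization.

\subsection{Main Results}

A \emph{model} is a probability distribution over infinite sets of strings. It is \emph{$\beta$-valid} for $L$ if a draw from it is a subset of $L$ with probability at least $1-\beta$. A family of languages is \emph{$\beta$-compatible} if one model is $\beta$-valid for all its members. Replacing ``has an infinite intersection'' by ``is $\beta$-compatible'' in the closure condition and in the branching condition gives two scale-sensitive parameters, $\cd_\beta(\C)$ and $\nbd_\beta(\C)$ (Section~\ref{sec:dim}). At $\beta=0$ they are the dimensions of~\cite{RLT25} and~\cite{WY26}.

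\begin{theorem}\label{thm:main}
A language class $\C$ is privately generatable with vanishing error if and only if $\cd_\beta(\C)$ and $\nbd_\beta(\C)$ are finite for every $\beta\in(0,1)$.
\end{theorem}

The condition on $\cd_\beta$ alone characterizes the same task without privacy. The parameter $\nbd_\beta$ is, to within one, the optimal mistake bound in an online game. Theorem~\ref{thm:main} is thus an equivalence between a private task and an online task, like the one for binary classification~\cite{ALMM19,BLM20}. It follows from two quantitative statements. The upper bound gives more than is required, since the algorithm publishes a whole model that is always valid.

\begin{theorem}\label{thm:upper}
There is a function $M_0:\mathbb N\to\mathbb N$ with the following property. Let $\beta\in(0,1)$, and suppose that
\[
j=\nbd_\beta(\C)+1,\qquad d=\nbd_{1/(2j)}(\C),\qquad k=\cd_{1/(4j)}(\C)+2
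\]
are finite. For all $\varepsilon,\delta\in(0,1]$ and $n\ge M_0(d)\,jk\ln(2/\delta)/\varepsilon$, there is an $(\varepsilon,\delta)$-differentially private algorithm that maps $n$ examples to a model. If the examples are distinct, then with probability one the model is $\beta$-valid for every language of $\C$ that contains them.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $0\le\beta_0<\beta<1$. Suppose $\C$ has a $(1,\delta)$-differentially private generator with sample size $n$ and failure probability $\beta_0$, where $\delta\le(\beta-\beta_0)/(8n)$. Then $\cd_\beta(\C)<n$, the dimension $\nbd_\beta(\C)$ is finite, and
\[
\log^*\nbd_\beta(\C)=O\Bigl(n+\log^*\frac1{\beta-\beta_0}\Bigr).
\]
\end{theorem}

The same methods settle two more regimes. Let $\pack_j(\C)$ be the supremum of the sizes of collections of infinite sets in which each set is an intersection of at most $j$ languages and any two sets have a finite intersection.

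\begin{theorem}\label{thm:other}
Let $\C$ be a language class.
\begin{enumerate}
\item $\C$ is generatable with vanishing error under pure differential privacy if and only if $\cd_\beta(\C)$, $\nbd_\beta(\C)$ and $\pack_j(\C)$ are finite for all $\beta\in(0,1)$ and $j\ge1$.
\item $\C$ is privately generatable with some failure probability below one if and only if $\cd_\beta(\C)$ and $\nbd_\beta(\C)$ are finite for some $\beta<1$.
\end{enumerate}
\end{theorem}

Wang and Ye showed that a class can be uniformly generatable and privately learnable without having an almost sure private generator. Any positive failure probability removes this separation.

\begin{corollary}\label{cor:ld}
Every class with finite closure dimension and finite Littlestone dimension is privately generatable with vanishing error.
\end{corollary}

\subsection{Related Work}

\paragraph*{Language Generation.}
The closest work is~\cite{WY26}, which treats failure probability zero. Mehrotra, Velegkas, Yu, and Zhou~\cite{MVYZ26} study private generation in the limit. They also give uniform bounds with positive failure probability for finite classes under pure privacy. Li, Han, Jiang, and Gao~\cite{LHJG26} study error rates in a statistical setting. We know of no earlier characterization of private uniform generation with positive failure probability, under either pure or approximate privacy.

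\paragraph*{Private Learning.}
For total binary classes, approximate private learnability is equivalent to finite Littlestone dimension~\cite{ALMM19,BLM20}. See~\cite{GGKM21,MY26,ST26,YDL27} for its sample complexity. Bousquet, Livni, and Moran~\cite{BoLM20} relate private and sequential generation of synthetic data. Their task requires the measure of every set in the class to be approximated. Ours constrains only the sets that contain the sample, and it can be solvable at infinite VC dimension. For partial classes, finite Littlestone dimension is necessary for private learning~\cite{FHMST24} but not sufficient~\cite{DAm26,MSY26}.

\paragraph*{Sources of the Techniques.}
Ranks, profiles with an alternating order, selection of a long block from interlacing chains, and random thinning of the output all come from~\cite{WY26}. A related use of ranks appears in~\cite{GGKM21}. Our Ramsey lemma follows the argument of~\cite{ALMM19} for thresholds, and random paths were used in privacy lower bounds in~\cite{BNSV15,WY26}. The new ingredients are the stable cover theorem (Theorem~\ref{thm:cover}), its application to tuples of languages, and the choice of a random branch by minimax against the given generator.

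\section{Technical Overview}

Fix a scale $\beta$. A finite family $A$ of languages with an infinite intersection has a rank, which is the depth of the deepest tree below that intersection. The languages that can be added to $A$ without lowering the rank form a $\beta$-compatible family $\gen_\beta(A)$. At $\beta=0$ this family has an infinite intersection of its own. Wang and Ye can therefore repeat the operation until it reaches a fixed point, and they output that fixed point. At $\beta>0$ the intersection may be empty, so the operation cannot be repeated. Our algorithm does not look for a fixed point.

\subsection{Upper Bound}

Call a map \emph{stable} if it changes value boundedly often along every increasing chain of inputs. The languages that contain all but $t$ examples form such a chain as $t$ grows, and a value of a stable map on this chain can be released privately. We therefore need a stable map from compatible families to models that are valid for them.

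\paragraph*{Covers.}
We first pursue a much weaker goal. We call the families $\gen_\beta(A)$ containers, and ask only for a stable way to cover the input by boundedly many containers. Being covered by boundedly many containers is a property that survives the operation above. We can therefore apply the operation six times. Recording six ranks assigns a \emph{level} to each subset of a container. Two sets \emph{touch} if they and their intersection have the same level. Everything within three touches of a given set is covered by boundedly many containers.

\paragraph*{Removing one level.}
We then remove the levels one at a time. Suppose we can stably cover any input up to a remainder made of boundedly many sets of level at most $r$. We apply this twice, first to the input and then to a neighborhood of its remainder. Outside the second cover, this neighborhood has room for only boundedly many well-separated heavy sets of level $r$. Here ``heavy'' means that a set cannot be split into a few sets of lower level. A maximal separated family of heavy sets, fixed in advance, then supplies a bounded list of representatives. Their neighborhoods cover every heavy set that is left.

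\paragraph*{From covers to models.}
A cover by $b$ containers gives a success probability of only about $1/b$. To improve it, we cover the set of $j$-tuples of input languages by $j$-th powers of containers. We classify languages by the containers they belong to, and output the union of the classes that meet the input. Any $j$ languages in this union lie in one container, so they have an infinite intersection if the containers use a fine enough scale. For $j>\nbd_\beta(\C)$, a Helly property makes the whole union $\beta$-compatible, however large $b$ is.

\subsection{Lower Bound}

Given a generator and a deep tree, we walk down the tree and collect a point $x_i$ and a language $L_i$ at each step. Each $L_i$ contains all later points. By minimax, the step can be randomized so that the generator often fails on $L_i$, for every input made of earlier points. On the input $(x_{t_1},\dots,x_{t_n})$, the generator then succeeds more often for $i<t_1$ than for $i>t_n$. A Ramsey argument shows that a private algorithm cannot do this on a long walk.

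\section{Preliminaries}

The example space $\X$ is countable. Languages are infinite subsets of $\X$, and $\C$ is any nonempty family of languages. We write $[m]=\{1,\dots,m\}$, and $\hat S$ for the set of entries of $S\in\X^n$. Subsets of $\X$ carry the product $\sigma$-algebra. Algorithms are not subject to computational restrictions, and we use the axiom of choice.

\subsection{Generators and Models}

\begin{definition}
A randomized algorithm $\A$ on $\X^n$ is a generator for $\C$ with sample size $n$ and failure probability $\beta$ if, for every $L\in\C$ and every $S\in L^n$ with distinct entries,
\[
\Pr[\A(S)\text{ is an infinite subset of }L\setminus\hat S]\ge1-\beta .
\]
\end{definition}

For a model $\nu$ and $Y\subseteq\X$, write $\nu(Y)=\Pr_{K\sim\nu}[K\subseteq Y]$. Thus $\G\subseteq\C$ is $\beta$-compatible if some model has $\nu(L)\ge1-\beta$ for all $L\in\G$. Subfamilies of compatible families are compatible. A nonempty family is \emph{intersecting} if its intersection is infinite. Since $\X$ is countable, a nonempty family is $0$-compatible exactly when it is intersecting.

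\begin{lemma}\label{lem:thin}
For all $n$ and $\eta>0$, a model $\nu$ can be converted, without access to the data, into a random infinite set $K'$ with $\Pr[K'\subseteq L\setminus\hat S]\ge(1-\eta)\nu(L)$ for all $L$ and all $S\in\X^n$.
\end{lemma}
\begin{proof}
Draw $K\sim\nu$ and list it in a fixed order of $\X$. Split the list into its residue classes modulo $\lceil n/\eta\rceil$, and output one class uniformly at random. At most $n$ classes meet $\hat S$.
\end{proof}

\subsection{Differential Privacy}

Two inputs in $\X^n$ are neighbors if they differ in one entry. An algorithm $\A$ is $(\varepsilon,\delta)$-differentially private~\cite{DMNS06} if $\Pr[\A(S)\in O]\le e^\varepsilon\Pr[\A(S')\in O]+\delta$ for all neighbors $S,S'$ and all events $O$. This is required on all of $\X^n$.

We use the privacy parameters of~\cite{WY26}. The class $\C$ is \emph{privately generatable with failure probability $\beta$} if, for some sequence $\delta_n=o(1/n)$ and all large $n$, it has a $(1,\delta_n)$-differentially private generator with sample size $n$ and failure probability $\beta$. It is \emph{privately generatable with vanishing error} if this holds for every $\beta>0$. Pure privacy means $\delta_n=0$.

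\section{Fractional Dimensions and the Helly Property}\label{sec:dim}

Let $0\le\beta<1$. Let $\CC$ consist of the intersections of the intersecting subfamilies of $\C$.

\begin{definition}[Fractional Closure Dimension]
$\cd_\beta(\C)$ is the supremum of $|T|$ over finite $T\subseteq\X$ such that $\{L\in\C:T\subseteq L\}$ is not $\beta$-compatible. It is $-1$ if there is no such $T$.
\end{definition}

\begin{definition}[Fractional Nested Branching Dimension]
A $\beta$-tree of depth $d$ is a rooted tree, with arbitrary branching, in which every root-to-leaf path has $d$ nodes. Each node has a label in $\CC$, subject to two conditions.
\begin{enumerate}
\item The label of a child is a subset of the label of its parent.
\item For each internal node, the family of all $L\in\C$ that contain the label of at least one of its children is not $\beta$-compatible.
\end{enumerate}
The rank $\rho_\beta(K)$ is the supremum of the depths of $\beta$-trees with root label $K$, and $\nbd_\beta(\C)=\sup_{K\in\CC}\rho_\beta(K)$.
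\end{definition}

Both dimensions are nonincreasing in $\beta$. Ranks are at least $1$. They are monotone under inclusion, because the label of a root can be enlarged.

The class in the introduction is $\beta$-compatible for every $\beta>0$, so it has $\nbd_\beta=1$ at every positive scale. The class of open intervals of $\mathbb Q$ has $\nbd_\beta=\infty$ for every $\beta<1$, since each interval contains more than $1/(1-\beta)$ disjoint intervals.

\begin{definition}
Suppose $\nbd_\beta(\C)<\infty$. For a finite intersecting $A\subseteq\C$ with $K=\bigcap A$, let
\[
\gen_\beta(A)=\{L\in\C: K\cap L\text{ is infinite and }\rho_\beta(K\cap L)=\rho_\beta(K)\}.
\]
\end{definition}

\begin{lemma}\label{lem:gen}
The family $\gen_\beta(A)$ is $\beta$-compatible.
\end{lemma}
\begin{proof}
For each $L\in\gen_\beta(A)$, take a $\beta$-tree of depth $\rho_\beta(K)$ with root label $K\cap L$. Place all these trees under a new root labeled $K$. Every member of $\gen_\beta(A)$ contains the label of a child of the root. If the family were not $\beta$-compatible, we would have a $\beta$-tree of depth $\rho_\beta(K)+1$.
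\end{proof}

\begin{lemma}[Helly property]\label{lem:helly}
Let $j=\nbd_\beta(\C)+1<\infty$. If every nonempty subfamily of $\G\subseteq\C$ with at most $j$ members is intersecting, then $\G$ is $\beta$-compatible.
\end{lemma}
\begin{proof}
Suppose not. By Lemma~\ref{lem:gen}, no $\gen_\beta(A)$ contains $\G$. Choose $L_1\in\G$, and for $1\le i<j$ choose $L_{i+1}\in\G\setminus\gen_\beta(\{L_1,\dots,L_i\})$. The sets $L_1\cap\dots\cap L_i$ for $i\in[j]$ are infinite, and their ranks strictly decrease. This is impossible, since ranks lie in $[j-1]$.
\end{proof}

\paragraph*{The online game.}
In each round a player announces a model, and an adversary then reveals a language. The languages revealed so far must be intersecting. The player makes a mistake if the model is not $\beta$-valid for the new language. By descending a $\beta$-tree of depth $d$, the adversary forces $d-1$ mistakes. Conversely, the player can use a model for $\gen_\beta(A)$, where $A$ is the revealed family. Each mistake after the first round then lowers the rank. So the optimal mistake bound is $\nbd_\beta(\C)-1$ or $\nbd_\beta(\C)$.

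\section{Upper Bound}

\begin{definition}
A map $\Phi$ on a collection of sets is $M$-stable if every finite chain $G_1\subseteq\dots\subseteq G_m$ in its domain can be split into at most $M$ intervals on each of which $\Phi$ is constant.
\end{definition}

\subsection{Covering Systems and Profiles}

This subsection and the next involve neither languages nor privacy. Let $V$ be a set with a collection of subsets called \emph{containers}. For $G\subseteq V$, let $\size G$ be the least number of containers whose union contains $G$, or $\infty$ if no finite number suffices. Let $\cl$ map finite subsets of $V$ to subsets of $V$. A sequence $v_1,\dots,v_m$ is \emph{free} if $v_i\notin\cl(\{v_1,\dots,v_{i-1}\})$ for all $i$. Let $f(G)$ be the supremum of the lengths of free sequences in $G$. The function $f$ is monotone.

\begin{definition}
These data form a covering system with parameter $q\in\mathbb N$ if
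\begin{enumerate}
\item $T\subseteq T'$ implies $\cl(T)\subseteq\cl(T')$;
\item $\size{\cl(T)}\le2^{|T|}$ for every finite $T$;
\item $f(D)\le q$ for every container $D$.
\end{enumerate}
\end{definition}

One can view $\cl$ as an online learner. It sees positive examples from an unknown container, uses bounded unions of containers as hypotheses, and makes at most $q$ mistakes.

\begin{theorem}[Stable covers]\label{thm:cover}
For all $q$ and $B$ there is a number $b$ with the following property. Every covering system with parameter $q$ has a $b$-stable map $H$ on $\{G\subseteq V:\size G\le B\}$ with $G\subseteq H(G)$ and $\size{H(G)}\le b$.
\end{theorem}

Fix a covering system. By the first condition, subsequences of free sequences are free. Hence $f(G)\le q\size G$. If $f(G)<\infty$, define the \emph{envelope}
\[
\env(G)=\bigcap\bigl\{\cl(\{v_1,\dots,v_{f(G)}\}):v_1,\dots,v_{f(G)}\text{ is a free sequence in }G\bigr\}.
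\]

\begin{lemma}\label{lem:env}
If $f(G)<\infty$, then $G\subseteq\env(G)$ and $\size G\le\size{\env(G)}\le2^{f(G)}$. If also $G\subseteq G'$ and $f(G')=f(G)$, then
\[
G\subseteq G'\subseteq\env(G')\subseteq\env(G).
\]
\end{lemma}
\begin{proof}
An element of $G\setminus\env(G)$ would extend a longest free sequence in $G$. The bound on $\size{\env(G)}$ follows from the second condition. For the last inclusion, every longest free sequence in $G$ is also a longest free sequence in $G'$.
\end{proof}

Call $F\subseteq V$ \emph{small} if $\size F\le1$. Set $w_0=1$ and $w_{i+1}=2^{qw_i}$. Then $\size{\env^i(F)}\le w_i$ for every small $F$, where $\env^i$ is the $i$-fold iterate. The \emph{profile} of a small set $F$ is the sequence
\[
\bigl((-1)^if(\env^i(F))\bigr)_{i=0}^5 .
\]
There are $R=\prod_{i=0}^5(qw_i+1)$ possible profiles. List them in increasing lexicographic order, and let the \emph{level} $\lev(F)\in[R]$ be the position of the profile of $F$.

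\begin{lemma}\label{lem:level}
If $F\subseteq F'$ are small, then $\lev(F)\le\lev(F')$. If the levels are equal, then for $0\le i\le5$,
\[
\env^i(F')\subseteq\env^{i+1}(F)\qquad\text{and}\qquad\env^i(F)\subseteq\env^{i+1}(F').
\]
\end{lemma}
\begin{proof}
Suppose the profiles agree in positions $0,\dots,i-1$. Applying Lemma~\ref{lem:env} $i$ times gives $\env^i(F)\subseteq\env^i(F')$ for even $i$, and the reverse inclusion for odd $i$. In both cases the entry of $F$ in position $i$ is at most that of $F'$. This proves the first claim. If the profiles are equal, then for each $i\le5$ the sets $\env^i(F)$ and $\env^i(F')$ are nested and have the same value of $f$. By Lemma~\ref{lem:env}, each lies in the envelope of the other.
\end{proof}

Two small sets $F,F'$ \emph{touch} if $\lev(F)=\lev(F\cap F')=\lev(F')$. Every small set touches itself. Distances between small sets are measured in the graph of this relation. Let $U_s(F)$ be the union of all small sets at distance at most $s$ from $F$. Put $w=w_6$.

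\begin{lemma}\label{lem:ball}
Every small $F$ satisfies $\size{U_3(F)}\le w$.
\end{lemma}
\begin{proof}
Let $F'$ be at distance at most $3$ from $F$. Insert intersections into a walk of length $3$ between them. This gives small sets $F=F_0,F_1,\dots,F_6=F'$ of one level, in which consecutive sets are nested. By Lemma~\ref{lem:level},
\[
F_6\subseteq\env(F_5)\subseteq\env^2(F_4)\subseteq\dots\subseteq\env^6(F_0).
\]
Hence $U_3(F)\subseteq\env^6(F)$.
\end{proof}

\subsection{Stable Covers}

For $0\le r\le R$, let $\size G_r$ be the least number of small sets of level at most $r$ whose union contains $G$. Thus $\size G_R=\size G$, and $\size G_0$ is finite only for $G=\varnothing$. Theorem~\ref{thm:cover} is the case $r=0$ of the next lemma.

\begin{lemma}\label{lem:induction}
For all $0\le r\le R$ and $B\ge1$ there are an integer $a\ge1$, depending only on $q,r,B$, and an $a$-stable map $H$ on $\{G:\size G\le B\}$ such that
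\[
\size{H(G)}\le a\qquad\text{and}\qquad\size{G\setminus H(G)}_r\le a .
\]
\end{lemma}
\begin{proof}
We use downward induction on $r$. For $r=R$, take $H(G)=\varnothing$ and $a=B$. Now let $r\ge1$, and assume the statement for $r$ and every bound. We prove it for $r-1$ and a given $B$.

Let $H_1$ and $a_1$ be the map and integer for level $r$ and bound $B$. Let $H_2$ and $a_2$ be those for level $r$ and bound $a_1w$. Put $h=\max(a_1,a_2)$. Call a small set $F$ \emph{heavy} if $\lev(F)=r$ and $\size F_{r-1}>h$. Heavy sets are nonempty. We use the following observation twice.
\begin{quote}
$(*)$ If a heavy set $F$ is covered by at most $h$ small sets of level at most $r$, then $F$ touches one of them.
\end{quote}
Indeed, some covering set $Q$ has $\lev(F\cap Q)\ge r$, since $\size F_{r-1}>h$. Monotonicity of levels then gives $\lev(F\cap Q)=\lev(Q)=r$.

For each $Z\subseteq V$, use Zorn's lemma to fix a maximal family $I_Z$ of heavy sets that are disjoint from $Z$ and have pairwise distances greater than $2$. These families do not depend on the input.

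\emph{The map.} Given $G$ with $\size G\le B$, let
\[
G^-=G\setminus H_1(G),\qquad G^+=\bigcup\{U_2(F):F\subseteq G^-\text{ is heavy}\}.
\]
Cover $G^-$ by at most $a_1$ small sets $Q_i$ of level at most $r$. By $(*)$, each heavy $F\subseteq G^-$ touches some $Q_i$, and then $U_2(F)\subseteq U_3(Q_i)$. Lemma~\ref{lem:ball} gives $\size{G^+}\le a_1w$, so $H_2$ applies to $G^+$. Define
\[
Z=H_2(G^+),\qquad W=\{F\in I_Z:F\subseteq G^+\},\qquad
H(G)=H_1(G)\cup Z\cup\bigcup_{F\in W}U_2(F).
\]

\emph{Its size.} Cover $G^+\setminus Z$ by at most $a_2$ small sets of level at most $r$. Each member of $W$ lies in $G^+\setminus Z$, so by $(*)$ it touches one of these sets. Two members cannot touch the same set, because their distance exceeds $2$. Hence $|W|\le a_2$, and $\size{H(G)}\le a_1+a_2+a_2w$.

\emph{The remainder.} Suppose $F\subseteq G\setminus H(G)$ is heavy. Then $F\subseteq G^-$ and $F\cap Z=\varnothing$. By maximality, some $F'\in I_Z$ is at distance at most $2$ from $F$. Since $F'\subseteq U_2(F)\subseteq G^+$, we have $F'\in W$. But then $F\subseteq U_2(F')\subseteq H(G)$, a contradiction. So none of the small sets $Q_i\cap(G\setminus H(G))$ is heavy. Each has level at most $r$, so each is covered by at most $h$ small sets of level at most $r-1$. Therefore $\size{G\setminus H(G)}_{r-1}\le a_1h$.

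\emph{Stability.} Split an increasing chain of inputs into at most $a_1$ intervals on which $H_1$ is constant. On each interval $G^-$ increases, and hence so does $G^+$. Split each interval into at most $a_2$ intervals on which $Z$ is constant. On each of these, $W$ increases and has at most $a_2$ members. The value $H(G)$ is determined by $H_1(G)$, $Z$ and $W$, so $H$ is $a_1a_2(a_2+1)$-stable.

Take $a$ to be the largest of the three bounds.
\end{proof}

\subsection{From Covers to Models}\label{sec:models}

Fix $j\ge1$ and $0<\alpha<1/j$ with $d=\nbd_\alpha(\C)<\infty$. We define a covering system on $V=\C^j$. Its containers are the product sets $\gen_\alpha(A)^j$, for finite intersecting $A$. For a finite $T\subseteq V$, let $A(T)$ be the family of all entries of the tuples in $T$, and put
\[
\cl(T)=\bigcup\bigl\{\gen_\alpha(A(T'))^j:\varnothing\ne T'\subseteq T,\ A(T')\text{ is intersecting}\bigr\}.
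\]

\begin{lemma}\label{lem:system}
The following hold.
\begin{enumerate}
\item If $v_1,\dots,v_m$ is free and $A(\{v_1,\dots,v_m\})$ is intersecting, then $m\le d$.
\item If $\G$ is $\alpha'$-compatible with $\alpha'<1/j$, then $f(\G^j)\le d/(1-j\alpha')$.
\item These data form a covering system with parameter $\lfloor d/(1-j\alpha)\rfloor$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, let $A_i=A(\{v_1,\dots,v_i\})$. By freeness, some entry of $v_{i+1}$ lies outside $\gen_\alpha(A_i)$. This entry meets $\bigcap A_i$ in an infinite set, so it lowers the rank. Thus the ranks $\rho_\alpha(\bigcap A_i)\in[d]$ strictly decrease.

For the second claim, take a free sequence of length $m\ge1$ in $\G^j$, and draw $K$ from a model that is $\alpha'$-valid for $\G$. For each tuple, $K$ lies in all its entries with probability at least $1-j\alpha'$. So some infinite $K$ lies in all entries of at least $(1-j\alpha')m$ of the tuples. These tuples form a free subsequence, and the first claim applies.

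The first two conditions of a covering system are immediate. The third follows from the second claim and Lemma~\ref{lem:gen}.
\end{proof}

Given a list $\mathbf A=(A_1,\dots,A_b)$ of finite intersecting families, define the \emph{pattern} of $L\in\C$ to be $\{i:L\in\gen_\alpha(A_i)\}$. Let $\Psi_{\mathbf A}(\G)\supseteq\G$ be the family of all languages that have the same pattern as some member of $\G$.

\begin{lemma}\label{lem:pattern}
Suppose $j=\nbd_\beta(\C)+1$. If $\G^j\subseteq\bigcup_i\gen_\alpha(A_i)^j$, then $\Psi_{\mathbf A}(\G)$ is $\beta$-compatible.
\end{lemma}
\begin{proof}
Let $L_1,\dots,L_j\in\Psi_{\mathbf A}(\G)$, with repetitions allowed. Choose $L'_1,\dots,L'_j\in\G$ with the same patterns. Some $\gen_\alpha(A_i)$ contains $L'_1,\dots,L'_j$, and so it contains $L_1,\dots,L_j$. By Lemma~\ref{lem:gen}, some model has $\nu(L_1\cap\dots\cap L_j)\ge1-j\alpha>0$. Hence this intersection is infinite. Now apply Lemma~\ref{lem:helly}.
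\end{proof}

\begin{lemma}\label{lem:stablemodel}
Suppose $j=\nbd_\beta(\C)+1$ and $\alpha=1/(2j)$. There is an $M$-stable map $\Phi$, with $M$ depending only on $d$, that sends each $\alpha$-compatible family $\G$ to a model that is $\beta$-valid for every member of $\G$.
\end{lemma}
\begin{proof}
The covering system has parameter $2d$. By Lemmas~\ref{lem:env} and~\ref{lem:system}, $\size{\G^j}\le2^{2d}$. Let $H$ and $b$ be given by Theorem~\ref{thm:cover} with $q=2d$ and $B=2^{2d}$. For each value of $H$, fix a list $\mathbf A$ of length at most $b$ whose containers cover it. For each $\beta$-compatible family, fix a model witnessing its compatibility. Let $\Phi(\G)$ be the model of $\Psi_{\mathbf A}(\G)$, where $\mathbf A$ is the list for $H(\G^j)$. Lemma~\ref{lem:pattern} shows that this is defined.

A chain splits into at most $b$ intervals on which $\mathbf A$ is constant. On each of them, the set of patterns that occur in $\G$ increases and has at most $2^b$ members. So $M=b(2^b+1)$ suffices.
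\end{proof}

\subsection{Private Selection}

For any $S\in\X^n$ and integer $t\ge0$, let
\[
\G_t(S)=\{L\in\C:|\hat S\cap L|\ge n-t\}.
\]
These families increase with $t$, and $\G_t(S)\subseteq\G_{t+1}(S')$ for neighbors $S,S'$. If the entries of $S$ are distinct, then $\G_0(S)$ consists of the languages that contain them.

\begin{lemma}\label{lem:chain}
Let $0\le\alpha_0<\alpha<1$. Let $k,N\ge1$ be integers with $k>\cd_{\alpha_0}(\C)$, and let $n\ge kN/(\alpha-\alpha_0)$. Then $\G_t(S)$ is $\alpha$-compatible for every $S\in\X^n$ and $0\le t<N$.
\end{lemma}
\begin{proof}
We may assume $\G_t(S)\ne\varnothing$, so that $|\hat S|\ge n-t\ge k$. Choose a $k$-subset $T$ of $\hat S$ uniformly. Then draw from a model that is $\alpha_0$-valid for all languages containing $T$. Each $L\in\G_t(S)$ misses at most a fraction $t/n$ of $\hat S$. The draw therefore fails to lie in $L$ with probability at most $kt/n+\alpha_0\le\alpha$.
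\end{proof}

The next lemma is the block selection of~\cite{WY26}, stated for an arbitrary stable map. It uses the exponential mechanism~\cite{MT07}.

\begin{lemma}\label{lem:select}
Let $\Phi$ be $M$-stable, and let $N\ge M\bigl(2+\frac4\varepsilon\ln\frac M\delta\bigr)$. Suppose $\G_t(S)$ is in the domain of $\Phi$ for all $S\in\X^n$ and $0\le t<N$. Then some $(\varepsilon,\delta)$-differentially private algorithm always outputs one of the values $\Phi(\G_t(S))$, $0\le t<N$.
\end{lemma}
\begin{proof}
Let $\chi(\G)\in[M]$ be the greatest length of an increasing chain in the domain that ends at $\G$ and in which consecutive members have different values of $\Phi$. Suppose $\G\subseteq\G'$. If $\Phi(\G)=\Phi(\G')$, replacing the last member of a chain shows that $\chi(\G)\le\chi(\G')$. Otherwise, appending $\G'$ shows that $\chi(\G)<\chi(\G')$. So $\chi$ is monotone, and nested families with equal $\chi$ have equal $\Phi$.

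For $i\in[M]$, the indices $t<N$ with $\chi(\G_t(S))=i$ form an interval. Let $\ell_S(i)$ be its length. Let $o_S(i)$ be the common value of $\Phi(\G_t(S))$ on this interval, or $\Phi(\G_0(S))$ if it is empty. The algorithm draws $i$ with probability $p_S(i)$ proportional to $\exp(\varepsilon\ell_S(i)/4)$, and outputs $o_S(i)$.

Let $S'$ be a neighbor of $S$. If $t-1$ and $t+1$ lie in the interval of $i$ for $S$, then
\[
\G_{t-1}(S)\subseteq\G_t(S')\subseteq\G_{t+1}(S)
\]
gives $\chi(\G_t(S'))=i$ and $\Phi(\G_t(S'))=o_S(i)$. Hence $o_S(i)=o_{S'}(i)$ whenever $\ell_S(i)\ge3$. Also $\ell_{S'}(i)\ge\ell_S(i)-2$, and the same holds with $S$ and $S'$ exchanged. It follows that $p_S(i)\le e^\varepsilon p_{S'}(i)$ for all $i$.

Some interval has length at least $N/M$. So the probability of drawing an $i$ with $\ell_S(i)\le2$ is at most $M\exp(\varepsilon/2-\varepsilon N/(4M))\le\delta$. For any event $O$, the probability of $O$ on input $S$ is therefore at most
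\[
\delta+\sum_{i:\ \ell_S(i)\ge3,\ o_S(i)\in O}p_S(i)\le\delta+e^\varepsilon\sum_{i:\ o_{S'}(i)\in O}p_{S'}(i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\Phi$ and $M$ from Lemma~\ref{lem:stablemodel}, and let $N=\lceil M(2+\frac4\varepsilon\ln\frac M\delta)\rceil$. For a suitable $M_0(d)$, the assumption on $n$ gives $n\ge4jkN$. By Lemma~\ref{lem:chain} with $\alpha=1/(2j)$ and $\alpha_0=1/(4j)$, every $\G_t(S)$ with $t<N$ is in the domain of $\Phi$. Run the algorithm of Lemma~\ref{lem:select}. Its output is $\beta$-valid for all members of some $\G_t(S)$, and this family contains $\G_0(S)$.
\end{proof}

\section{Lower Bound}

\subsection{An Order Obstruction}

We use the following form of Ramsey's theorem, due to Erd\H os and Rado~\cite{ER52}. For all $r,c,s\ge2$ there is an $N$ with $\log^*N=O(r+\log^*(cs))$ such that every $c$-coloring of the $r$-subsets of $[N]$ is constant on the $r$-subsets of some set of size $s$. The next lemma is a variant of the threshold lower bound of~\cite{ALMM19}. We give a proof because we need an arbitrarily small gap.

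\begin{lemma}\label{lem:order}
For all $n\ge1$ and $0<\gamma\le1$ there is an $N$, with $\log^*N=O(n+\log^*(1/\gamma))$, for which the following holds. Let $\M:[N]^n\to\{0,1\}^N$ be $(1,\delta)$-differentially private with $\delta\le\gamma/(8n)$, and write $q(t,i)=\Pr[\M(t)_i=1]$. Then there are $i<t_1<\dots<t_n<i'$ with $q(t,i)-q(t,i')<\gamma$.
\end{lemma}
\begin{proof}
Suppose not. Put $\eta=\gamma/n$, $D=\lfloor(8e/\eta)^2\rfloor+1$ and $m=2^{D+1}-1$. Color each set $\{z_0<\dots<z_n\}$ by the vector whose $a$-th entry is
\[
q\bigl((z_0,\dots,z_{a-1},z_{a+1},\dots,z_n),z_a\bigr)
\]
rounded down to a multiple of $\eta/4$. There are at most $(4/\eta+1)^{n+1}$ colors. For an $N$ of the stated size, some set $Z$ with $|Z|=m+n-1$ has a single color $(p_0,\dots,p_n)$.

Applying the assumption to $n+2$ elements of $Z$ gives $p_0-p_n\ge\gamma-\eta/4$. So $p_{a-1}-p_a\ge3\eta/4$ for some $a\in[n]$. Let $c=p_{a-1}-\eta/4\in[0,1]$. Fix the first $a-1$ inputs to be the smallest elements of $Z$, and the last $n-a$ inputs to be the largest. Call the remaining elements $y_1<\dots<y_m$. Let $P_s$ be the law of the output $u\in\{0,1\}^N$ when the $a$-th input is $y_s$. Then
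\[
\E_{P_s}u_{y_i}\ge c+\eta/4\quad(i<s),\qquad\E_{P_s}u_{y_i}\le c-\eta/4\quad(i>s).
\]

For odd $s\in[m]$, binary search for $s$ queries even indices $i_1,\dots,i_D$. Let $\sigma_r=1$ if $i_r<s$, and $\sigma_r=-1$ otherwise. Define $Y_s(u)=\sum_{r=1}^D\sigma_r(u_{y_{i_r}}-c)$. Then $|Y_s|\le D$ and $\E_{P_s}Y_s\ge D\eta/4$. The inputs for $P_s$ and $P_1$ differ in at most one entry, so
\[
D\eta/4\le\E_{P_s}|Y_s|\le e\,\E_{P_1}|Y_s|+\delta D .
\]
Now take $s$ uniform among the odd indices. The signs $\sigma_r$ are independent and uniform, and $i_r$ depends only on the earlier signs. Hence $\E_sY_s(u)^2\le D$ for each fixed $u$. Averaging over $s$ and using $\delta\le\eta/8$ gives $D\eta/8\le e\sqrt D$, which contradicts the choice of $D$.
\end{proof}

\subsection{A Random Branch}

\begin{lemma}\label{lem:minimax}
If $\G$ is not $\beta$-compatible and $\nu_1,\dots,\nu_r$ are models, then some finitely supported distribution $\pi$ on $\G$ satisfies $\E_{L\sim\pi}\nu_i(L)\le1-\beta$ for all $i\in[r]$.
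\end{lemma}
\begin{proof}
For each probability vector $\lambda$ on $[r]$, some $L\in\G$ has $\sum_i\lambda_i\nu_i(L)<1-\beta$. This condition is open in $\lambda$, and the simplex is compact. So finitely many languages suffice for all $\lambda$. Apply the minimax theorem to the resulting finite game.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\A$ be the generator. Replace each finite output by $\X$. This preserves privacy and cannot lower the success probability. The law $\nu_S$ of $\A(S)$ is now a model.

If $|T|\ge n$, let $S$ list $n$ distinct elements of $T$. Then $\nu_S$ is $\beta_0$-valid for every language that contains $T$. Hence $\cd_\beta(\C)<n$.

Take $N$ from Lemma~\ref{lem:order} with $\gamma=\beta-\beta_0$. Suppose there is a $\beta$-tree of depth greater than $N$. Starting from its root $u_0$, we construct random nodes $u_1,\dots,u_N$, languages $L_1,\dots,L_N$ and distinct points $x_1,\dots,x_N$. Write $S_t=(x_{t_1},\dots,x_{t_n})$.

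At step $i$, consider the languages that contain the label of a child of $u_{i-1}$. This family is not $\beta$-compatible. Apply Lemma~\ref{lem:minimax} to it and to the finitely many models $\nu_{S_t}$ with $t\in[i-1]^n$. Draw $L_i$ from the resulting distribution (for $i=1$, take any member of the family). Let $u_i$ be a child of $u_{i-1}$ whose label lies in $L_i$. Let $x_i$ be a new point of this infinite label.

The construction has finitely many outcomes. Define $\M$ on $[N]^n$ as follows. Perform the construction independently of the input $t$, run $\A(S_t)$ once, and set $\M(t)_i=1$ if the output lies in $L_i$. For each outcome of the construction, changing one entry of $t$ changes one entry of $S_t$. So $\M$ is $(1,\delta)$-differentially private.

Let $i<t_1<\dots<t_n<i'$. Since labels are nested, $L_i$ contains the $n$ distinct entries of $S_t$. Hence $q(t,i)\ge1-\beta_0$. The input $S_t$ is determined before step $i'$, and $\nu_{S_t}$ is among the models used at that step. Hence $q(t,i')\le1-\beta$. This contradicts Lemma~\ref{lem:order}, so $\nbd_\beta(\C)\le N$.
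\end{proof}

\subsection{Wrapping Up}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the dimensions are finite at all positive scales. Apply Theorem~\ref{thm:upper} at scale $\beta/2$ with $\varepsilon=1$, and then Lemma~\ref{lem:thin} with $\eta=\beta/2$. For all large $n$ this gives a generator with failure probability $\beta$ and $\delta_n=e^{-\Omega(n)}$.

Conversely, given $\beta\in(0,1)$, take a private generator with failure probability $\beta/2$ and with $n$ so large that $\delta_n\le\beta/(16n)$. Theorem~\ref{thm:lower} shows that both dimensions are finite at scale $\beta$.
\end{proof}

The bound on $\cd_\beta$ in Theorem~\ref{thm:lower} did not use privacy. Conversely, if $n>\cd_\beta(\C)$, a non-private algorithm can choose a model that is $\beta$-valid for all languages containing the sample and apply Lemma~\ref{lem:thin}. This proves the non-private statement made after Theorem~\ref{thm:main}.

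\section{Pure Privacy and Constant Success Probability}

\begin{proof}[Proof of Theorem~\ref{thm:other}, part 1]
For necessity, the dimensions are finite by Theorem~\ref{thm:main}. Fix $j$, a $(1,0)$-differentially private generator with sample size $n$ and failure probability $1/(2j)$, and any input $S_0$. Let $K$ be an infinite intersection of at most $j$ languages. On $n$ distinct points of $K$, the output is an infinite subset of $K$ with probability at least $1/2$. On $S_0$, this event therefore has probability at least $e^{-n}/2$. For sets $K$ with pairwise finite intersections, these events are disjoint. So $\pack_j(\C)\le2e^n$.

For sufficiency, fix $\beta$, and let $j,d,k$ be as in Theorem~\ref{thm:upper}. Use the covering system of Section~\ref{sec:models} with $\alpha=1/(2j)$. Let $E\subseteq\C^j$ be the set of tuples whose entries form an intersecting family, and consider a free sequence $v_1,\dots,v_m$ in $E$. Call $J\subseteq[m]$ good if $A(\{v_i:i\in J\})$ is intersecting. Singletons are good, and good sets have at most $d$ elements by Lemma~\ref{lem:system}. So there are at least $m/d$ maximal good sets. Each gives an infinite intersection of at most $jd$ languages. Any two of these intersections meet in a finite set, by maximality. Hence $f(E)\le d\cdot\pack_{jd}(\C)<\infty$.

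By Lemma~\ref{lem:env}, the containers of one finite list $\mathbf A$ cover $E$. Every $\alpha$-compatible $\G$ has $\G^j\subseteq E$. As $\G$ ranges over these families, $\Psi_{\mathbf A}(\G)$ takes finitely many values $\mathcal P_1,\dots,\mathcal P_M$. Each is $\beta$-compatible by Lemma~\ref{lem:pattern}.

Let $N=\lceil2\ln(M/\beta)\rceil$ and $n\ge4jkN$. Give $i\in[M]$ the score
\[
s_S(i)=|\{0\le t<N:\G_t(S)\subseteq\mathcal P_i\}| .
\]
Scores of neighboring inputs differ by at most one. So drawing $i$ with probability proportional to $e^{s_S(i)/2}$ is $(1,0)$-differentially private. By Lemma~\ref{lem:chain}, $\G_{N-1}(S)$ is $\alpha$-compatible, so some score equals $N$. With probability at least $1-Me^{-N/2}\ge1-\beta$ the chosen score is positive, and then $\G_0(S)\subseteq\mathcal P_i$. Apply Lemma~\ref{lem:thin} with $\eta=\beta$ to a fixed model for $\mathcal P_i$. The failure probability is at most $3\beta$.
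\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}, part 2]
Necessity follows from Theorem~\ref{thm:lower}. For sufficiency, we may assume $\beta>0$. Use the covering system of Section~\ref{sec:models} with $j=1$ and $\alpha=\beta$, and let $\beta'=(1+\beta)/2$. By Lemmas~\ref{lem:env} and~\ref{lem:system}, $\size\G$ is uniformly bounded over the $\beta'$-compatible families $\G$. Theorem~\ref{thm:cover} gives a $b$-stable map $H$ on these families, with $\G\subseteq H(\G)$ and $\size{H(\G)}\le b$.

For each nonempty value of $H$, fix a cover by at most $b$ containers and mix their models uniformly. The mixture $\nu$ has $\nu(L)\ge(1-\beta)/b$ for all $L\in H(\G)$. For the empty value use any model. This defines a $b$-stable map to models. Apply Lemma~\ref{lem:chain} with the scales $\beta<\beta'$, then Lemma~\ref{lem:select}, and then Lemma~\ref{lem:thin} with $\eta=1/2$. For all large $n$, the resulting generator has $\delta_n=e^{-\Omega(n)}$ and succeeds with probability at least $(1-\beta)/(2b)$.
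\end{proof}

\section{Discussion}

One pair of dimensions now describes three regimes of private uniform generation. Finiteness at scale zero corresponds to almost sure success~\cite{WY26}. Finiteness at every positive scale corresponds to vanishing error. Finiteness at some scale below one corresponds to a constant probability of success.

\paragraph*{A single scale.}
Theorem~\ref{thm:upper} achieves error $\beta$ by using the nested branching dimension at a finer scale. This cannot be avoided. For every $\beta$, Appendix~\ref{app:scale} gives a class with closure dimension zero and finite $\nbd_\beta$ for which no private generator even \emph{succeeds} with probability $\beta$. Thus the online and private tasks are not equivalent scale by scale, and the confidence of a private generator cannot in general be boosted. We do not determine the least achievable failure probability when it lies strictly between zero and one.

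\paragraph*{Sample complexity.}
The function $M_0$ comes from the nested recursion in Lemma~\ref{lem:induction} and grows extremely fast, while the lower bound is an iterated logarithm. Our results settle which classes can be generated. Finding the right dependence of the sample size on the dimensions is left open.

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{99}\small

\bibitem{ALMM19} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem{BoLM20} O.~Bousquet, R.~Livni, and S.~Moran. Synthetic data generators: sequential and private. In \emph{NeurIPS}, 2020.

\bibitem{BLM20} M.~Bun, R.~Livni, and S.~Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.

\bibitem{BNSV15} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.

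\bibitem{DAm26} D'Ambrosio. Finite Littlestone dimension does not imply private learnability for partial concept classes. Preprint, as cited in~\cite{YDL27}.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{ER52} P.~Erd\H os and R.~Rado. Combinatorial theorems on classifications of subsets of a given set. \emph{Proc. London Math. Soc.}, 1952.

\bibitem{ES63} P.~Erd\H os and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg}, 1963.

\bibitem{FHMST24} S.~Fioravanti, S.~Hanneke, S.~Moran, H.~Schefler, and I.~Tsubari. Ramsey theorems for trees and a general `private learning implies online learning' theorem. In \emph{FOCS}, 2024.

\bibitem{GGKM21} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.

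\bibitem{KLNRS11} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 2011.

\bibitem{KM24} J.~Kleinberg and S.~Mullainathan. Language generation in the limit. In \emph{NeurIPS}, 2024.

\bibitem{LHJG26} X.~Li, A.~Han, J.~Jiang, and J.~Gao. On the price of privacy for language identification and generation. arXiv:2604.07238.

\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{MVYZ26} A.~Mehrotra, G.~Velegkas, X.~Yu, and F.~Zhou. Differentially private language generation and identification in the limit. arXiv:2604.08504.

\bibitem{MSY26} Moran, Shlimovich, and Yan. Separating online and private learnability using random graphs. arXiv:2612.36889.

\bibitem{MY26} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.

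\bibitem{RLT25} V.~Raman, J.~Li, and A.~Tewari. Generation through the lens of learning theory. In \emph{COLT}, 2025.

\bibitem{ST26} U.~Stemmer and E.~Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890.

\bibitem{WY26} D.~Wang and P.~Ye. Private uniform language generation. arXiv:2611.00797.

\bibitem{YDL27} H.~Yu, B.~Deng, and X.~Liu. Neighborhood growth and the sample complexity of differentially private learning. arXiv:2612.50893.

\end{thebibliography}

\appendix

\section{Proof of Corollary~\ref{cor:ld}}

Fix an integer $k\ge1$ with $k>\cd_0(\C)$. Every $\cd_\beta(\C)$ is finite. By Theorem~\ref{thm:main}, it suffices to show that if $\nbd_\beta(\C)=\infty$ for some $\beta>0$, then the Littlestone dimension is infinite.

Let $T$ be a $k$-subset of a language. The intersection $\langle T\rangle$ of all languages containing $T$ is infinite, and a language contains $\langle T\rangle$ exactly when it contains $T$. Given a nonempty finite list of such sets $T$, the uniform distribution on the sets $\langle T\rangle$ is a model. So at any internal node of a $\beta$-tree, there are a child and a language containing its label such that more than a fraction $\beta$ of the listed sets are not contained in this language.

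Fix a large $m$, and descend a sufficiently deep $\beta$-tree in rounds $i=1,\dots,m$. In round $i$, for each nonempty $Z\subseteq[i-1]$, take one step as above for the list $(T_z)_{z\in Z}$. Call the resulting language $L_{i,Z}$. End the round by choosing a $k$-subset $T_i$ of the current label. Then $T_{i'}\subseteq L_{i,Z}$ for all $i'\ge i$.

Put $Z_1=[m]$. While $|Z_a|\ge2$, define
\[
i_a=\max Z_a,\qquad L_a=L_{i_a,Z_a\setminus\{i_a\}},\qquad Z_{a+1}=\{z\in Z_a:T_z\not\subseteq L_a\}.
\]
Since $|Z_{a+1}|>\beta(|Z_a|-1)$, the number of steps tends to infinity with $m$. By construction, $T_{i_a}\subseteq L_b$ if and only if $a\le b$.

Write $T_{i_a}=\{x_a^1,\dots,x_a^k\}$, and color each pair $a>b$ by some $c$ with $x_a^c\notin L_b$. Ramsey's theorem gives arbitrarily large sets of indices on which, for a single $c$, we have $x_a^c\in L_b$ if and only if $a\le b$. So $\C$ contains arbitrarily many thresholds. Binary search over them gives shattered trees of every depth.\qed

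\section{One Scale Does Not Suffice}\label{app:scale}

\begin{theorem}
For every $\beta\in(0,1)$ there is a countable class $\C$ with $\cd_0(\C)=0$ and $\nbd_\beta(\C)<\infty$ such that, for every $n$, no $(1,\beta/(16n))$-differentially private generator with sample size $n$ has failure probability $1-\beta$.
\end{theorem}

\begin{proof}
Choose integers $m\ge1/\beta$, $s\ge1$ and $\Delta\ge3$ with $(1-1/m)^s\le\beta/4$ and $2/(\Delta-1)\le\beta/4$. Finite regular graphs of any given degree at least $3$ and arbitrarily large girth exist~\cite{ES63}. For each $N\ge1$, let $\Gamma_N$ be a finite $\Delta$-regular graph of girth greater than $4\cdot3^sN$. Two of its vertices are joined by at most one non-backtracking path of length at most $2\cdot3^sN$. We call such a path \emph{short}.

The space $\X$ is a disjoint union of countably infinite \emph{columns} $(N,p,\sigma)$. Here $p$ is a vertex of $\Gamma_N$, and $\sigma$ is a word over $[m]$ of length at most $s$. For a vertex $c$ of $\Gamma_N$ and $a\in[m]^s$, let $L_{N,c,a}$ be the union of the columns $(N,p,\sigma)$ that satisfy both of the following conditions:
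\begin{itemize}
\item $\sigma_i\ne a_i$ for all $i\le|\sigma|$;
\item $|\sigma|=s$ or $\operatorname{dist}(p,c)\le3^{|\sigma|}N$.
\end{itemize}
Let $\C$ consist of these languages. They are unions of columns and have no common point, so $\cd_0(\C)=0$.

\emph{The dimension.} For $K\in\CC$, let $\Sigma(K)$ be the set of words that occur in its columns. Consider an internal node of a $\beta$-tree, with label $K$, and a column $(N,p,\sigma)$ of $K$. We claim that $\sigma$ is missing from the label of some child. Suppose not, and let $L_{N,c,a}$ contain the label of a child. This language then contains a column $(N,p',\sigma)$ of $K$.

If $|\sigma|=s$, it also contains $(N,p,\sigma)$. If $|\sigma|<s$, then $\operatorname{dist}(p,p')\le2\cdot3^{|\sigma|}N$, because $K$ lies in some language. Hence $\operatorname{dist}(p,c)\le3^{|\sigma|+1}N$. For $\omega$ uniform in $[m]$, the column $(N,p,\sigma\omega)$ then lies in $L_{N,c,a}$ with probability $1-1/m\ge1-\beta$. In both cases one model is $\beta$-valid for all these languages, a contradiction. So every internal node has a child with a strictly smaller $\Sigma$, and $\nbd_\beta(\C)\le\sum_{i=0}^sm^i$.

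\emph{The lower bound.} Suppose $\A$ is a generator as in the statement. Take $N$ from Lemma~\ref{lem:order} with $\gamma=\beta/2$. Let $v_0,\dots,v_N$ be a uniformly random non-backtracking path in $\Gamma_N$. On input $t\in[N]^n$, run $\A$ on the sample whose $r$-th entry is the $r$-th point of the column $(N,v_{t_r},\text{empty word})$. This sample lies in $L_{N,v_0,a}$ for every $a$.

Let $E$ be the event that the first point of the output, in a fixed order of $\X$, lies in a column $(N,p,\sigma)$ with $\operatorname{dist}(v_0,p)\le3^sN$. Choose $a$ uniformly and independently. A column with $|\sigma|=s$ lies in $L_{N,v_0,a}$ with probability at most $\beta/4$. Since $\A$ succeeds with probability at least $\beta$, we get $\Pr[E]\ge3\beta/4$. Set $\M(t)_i=1$ if $E$ occurs and the short path from $v_0$ to $p$ begins with $v_0,\dots,v_i$. The mechanism $\M$ is as private as $\A$.

Let $i<t_1<\dots<t_n<i'$. Given $v_0,\dots,v_{i'-1}$ and the output, the vertex $v_{i'}$ is uniform among $\Delta-1$ choices. So $q(t,i')\le1/(\Delta-1)$. If $E$ occurs and $\M(t)_i=0$, then the short path from $v_{i+1}$ to $p$ exists and takes its first step to $v_i$. Given $v_{i+1},\dots,v_N$ and the output, the vertex $v_i$ is uniform among at least $\Delta-1$ choices. So $q(t,i)\ge3\beta/4-1/(\Delta-1)$. Therefore $q(t,i)-q(t,i')\ge\beta/2$, contradicting Lemma~\ref{lem:order}.
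\end{proof}

\end{document}
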